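\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\sem}{\mathrm{s}}
\newcommand{\nil}{\mathrm{nil}}

\begin{document}

\title{Visible observables and the correction of polynomial super-linearizations}
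\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A super-linearization reproduces a nonlinear system provided that its observables are initialized correctly. We ask whether wrong initial values can be compensated downstream of the linear system, and which observables must be monitored to do so. For polynomial systems and observables, we show that a linear filter, started at rest and driven by the errors of the visible observables alone, restores the exact trajectory through a polynomial read-out. The least number of scalar error signals is the rank of the $G$-matrix. Our main result determines when the read-out can be made to return a trajectory of the original system for every initial state of the filter as well: this is possible if and only if the semisimple part of the vector field is a polynomial retract of a linear one. The condition holds when each eigenvalue of the super-linearization is zero or has negative real part. In particular, every algebraic action of the additive group on $\R^n$ is an equivariant retract of a triangular one.
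\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad x\in\R^n,
\end{equation}
be a polynomial system. A {\em super-linearization} of~\eqref{eq:sys} adjoins to the state finitely many functions $p(x)$, the observables, so that the enlarged state obeys an affine differential equation. It is a finite-dimensional instance of the embeddings of Koopman~\cite{koopman} and Carleman~\cite{carleman}. Belabbas~\cite{visible} divided the observables into {\em visible} ones, which enter the equation for $x$, and {\em hidden} ones, which do not, and he determined the least number of visible observables.

The affine system has more trajectories than~\eqref{eq:sys}. If the added variables do not start at $p(x_0)$, its first $n$ components are in general not a solution of~\eqref{eq:sys}. We ask whether this can be repaired without acting on the affine system, and whether the hidden observables have to be monitored for that purpose.

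Consider first the system
$$
\dot x_1=-x_1,\qquad \dot x_2=-2x_2+x_1^2+x_1^3 .
$$
The visible observable $x_1^2+x_1^3$ and the hidden observable $x_1^3$ super-linearize it to
$$
\dot y_1=-y_1,\quad \dot y_2=-2y_2+v_1,\quad \dot v_1=-2v_1-v_2,\quad \dot v_2=-3v_2 .
$$
Feed the error $q=v_1-y_1^2-y_1^3$ of the visible observable to the filter $\dot\eta=-2\eta+q$. Then $x=(y_1,y_2-\eta)$ solves the original system for all initial values of $y$, $v$ and $\eta$. If $\eta(0)=0$, it is the solution starting at $y(0)$.

This was easy because the nonlinear term does not act on the variable it depends on. That feature is absent from
\begin{equation}\label{eq:popov}
\dot x_1=x_3\delta(x),\quad \dot x_2=x_4\delta(x),\quad \dot x_3=\dot x_4=0,\qquad \delta(x):=x_1x_4-x_2x_3 .
\end{equation}
In fact, an argument of Bass~\cite{bass} and Popov~\cite{popov87} shows that~\eqref{eq:popov} is not triangular in any polynomial coordinates: its equilibria form a cone with an isolated singular point, rather than a cylinder. The observables $x_3\delta$ and $x_4\delta$ are conserved, so~\eqref{eq:popov} is super-linearized to $\dot y_1=v_1$, $\dot y_2=v_2$, with $y_3,y_4,v_1,v_2$ constant. Set
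$$
\ddot\eta_1=v_1-y_3\delta(y),\qquad \ddot\eta_2=v_2-y_4\delta(y),\qquad \omega:=y_4\eta_1-y_3\eta_2
$$
and
$$
x:=(y_1-\dot\eta_1-y_3\omega,\; y_2-\dot\eta_2-y_4\omega,\; y_3,\; y_4).
$$
Then $\delta(x)=\delta(y)-\dot\omega$, and $x$ solves~\eqref{eq:popov}, again for all initial values.

We call such a combination of a linear filter and a polynomial read-out a {\em corrector}. Theorem~\ref{th:channels} states that every polynomial super-linearization has a corrector which works when the filter starts at rest, and that the errors of the visible observables are exactly what must be monitored. The two correctors above do more, since they return a solution of~\eqref{eq:sys} from any initial state of the filter. We call such correctors {\em equivariant}. Theorem~\ref{th:main}, the main result, states that one exists if and only if the semisimple part of $f$ is a retract of a linear vector field. The nilpotent part of $f$ is thus never an obstruction.

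This bears on the structure of super-linearizable systems. Belabbas~\cite{canonical} showed that a polynomial system with a balanced super-linearization and one visible observable consists of a linear system driving another through a static nonlinearity. Belabbas and Chen~\cite{sufficient} proved that cascades of any length are super-linearizable, and left the converse to future work. Harshana and Belabbas~\cite{invariance} asked whether a change of variables always produces a cascade; system~\eqref{eq:popov} shows that it does not. Popov~\cite{popov17} obtained triangular forms for connected solvable groups by adding variables and allowing {\em birational} transformations. Under the condition above, Theorem~\ref{th:main} gives a converse with everywhere defined polynomial maps: $f$ is a retract of a system with the two-layer structure of~\cite{canonical}, and no additional visible observables are needed.

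In numerical work, a lifted state that has left the graph of $p$ is commonly reset to it~\cite{reprojection,course}. A corrector, in contrast, feeds nothing back. Its architecture resembles that of the observers of Kazantzis and Kravaris~\cite{kk}.

The proofs go as follows. Theorem~\ref{th:channels} comes from the nonlinear variation of constants formula. For Theorem~\ref{th:main}, we first construct a read-out that depends explicitly on time (Lemma~\ref{lem:clock}). We then show that the filters supply enough antiderivatives to run Newton's method, which gives read-outs that are equivariant to any finite order (Lemmas~\ref{lem:div} and~\ref{lem:newton}). Newton's method need not terminate. The key step, Lemma~\ref{lem:descent}, removes the remaining defect by substituting for time a quotient of two polynomials, whose pole is absorbed by the accuracy already gained.

\paragraph*{Notation and conventions}
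We write $e^{tf}$ for the flow of $f$, $L_f$ for the Lie derivative and $d\varphi$ for the Jacobian of $\varphi$. We say that $\varphi$ {\em maps $f$ to $g$} if $d\varphi\cdot f=g\circ\varphi$. As in~\cite{visible}, we split $z\in\R^{n+m}$ into $z_1=\Pi z\in\R^n$ and $z_2\in\R^m$, and we set $\iota(x):=(x,p(x))$.

A linear operator is {\em locally finite} if every vector lies in a finite-dimensional invariant subspace. A derivation is locally finite as soon as this holds for a set of generators of the algebra. The complexification of $W$ is $W_\C$. For vectors of polynomials, congruences and membership in an ideal are understood entrywise.

\section{Statement of the main results}

A {\em polynomial super-linearization} of $f$ consists of a polynomial map $p:\R^n\to\R^m$ and an affine vector field
$$
F(z)=A_\ell z+D_\ell,\qquad A_\ell=\begin{bmatrix}A&G\\H&M\end{bmatrix},\quad D_\ell=\begin{bmatrix}D\\E\end{bmatrix},
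$$
such that $\iota$ maps $f$ to $F$. It is thus {\em strong} in the sense of~\cite{ko}. We have $f=Ax+Gp+D$. The block $G$ is the {\em $G$-matrix}, and $p_j$ is {\em visible} if the $j$th column of $G$ is nonzero~\cite{visible}.

Every polynomial $f$ that is super-linearizable in the sense of~\cite{visible} has a polynomial super-linearization. Indeed, the smallest $L_f$-invariant space containing the affine functions is then finite-dimensional~\cite{sufficient,ko}. Choose a basis $1,x,p$ of it in which the first observables form a basis of the span of the entries of $f$ modulo affine functions. Only these are visible. Since $f=Ax+Gp+D$ holds for every super-linearization, their number is the least possible value of both $\rank G$ and the number of visible observables. It is the invariant $m_v^*$ of~\cite{visible}.

We measure the errors of the observables by $\varepsilon(z):=z_2-p(z_1)$. The vector $G\varepsilon$ involves only the visible ones, and
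\begin{equation}\label{eq:residual}
\Pi F(z)=f(z_1)+G\varepsilon(z).
\end{equation}

\begin{definition}[Corrector]
An {\em error signal with $r$ channels} is a polynomial map $q:\R^{n+m}\to\R^r$ with $q\circ\iota=0$. A {\em corrector driven by $q$} consists of matrices $A_c,B_c$ and a polynomial map $\rho$, the {\em read-out}, such that every solution of
\begin{equation}\label{eq:corr}
\begin{cases}
\dot z=A_\ell z+D_\ell\\
\dot w=A_cw+B_c\,q(z)
\end{cases}
\end{equation}
with $w(0)=0$ satisfies
\begin{equation}\label{eq:exact}
\rho(z(t),w(t))=e^{tf}z_1(0)\quad\mbox{for all }t.
\end{equation}
The corrector is {\em equivariant} if, in addition, $\rho$ sends every solution of~\eqref{eq:corr} to a solution of~\eqref{eq:sys}.
\end{definition}

No condition is placed on $z_2(0)$. The requirement $q\circ\iota=0$ means that the filter stays at rest when there is nothing to correct. It excludes a constant signal, with which the filter could measure the elapsed time.

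\begin{theorem}\label{th:channels}
Fix a polynomial super-linearization of $f$. An error signal $q$ drives a corrector if and only if the entries of $G\varepsilon$ lie in the ideal generated by the entries of $q$. The least number of channels of a corrector is $\rank G$. Its minimum over the polynomial super-linearizations of $f$ is $m_v^*$.
\end{theorem}

To describe when equivariant correctors exist, we need two more notions.

\begin{definition}[Retracts and cascades]
The vector field $f$ is a {\em retract} of a polynomial vector field $g$ if there are polynomial maps $\psi$, mapping $f$ to $g$, and $\rho$, mapping $g$ to $f$, with $\rho\circ\psi=\mathrm{id}$. A {\em cascade} is a system of the form
$$
\dot y_k=A_ky_k+g_k(y_1,\ldots,y_{k-1}),\qquad k=1,\ldots,l,
$$
where the $y_k$ are vectors, the $A_k$ are constant matrices and the $g_k$ are polynomial.
\end{definition}

Up to the order of the variables, cascades are the systems that meet the sufficient condition of~\cite{sufficient}. System~\eqref{eq:corr} is a cascade with two layers.

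We also recall the Jordan decomposition. If $f$ is super-linearizable, then $L_f$ is locally finite, so $\C[x]$ is the direct sum of its generalized eigenspaces. Let $S$ act on each of them as multiplication by the eigenvalue. Eigenvalues add under products, so $S$ is the Lie derivative along a real polynomial vector field $f_\sem$, the {\em semisimple part} of $f$. The field $f_\nil:=f-f_\sem$ commutes with $f_\sem$, and its flow is polynomial in $(t,x)$.

\begin{theorem}\label{th:main}
Fix a polynomial super-linearization of $f$. The following are equivalent:
\begin{enumerate}
\item[(i)] $f_\sem$ is a retract of a linear vector field;
\item[(ii)] every error signal that drives a corrector also drives an equivariant one;
\item[(iii)] there is an equivariant corrector with $\rank G$ channels;
\item[(iv)] $f$ is a retract of a cascade.
\end{enumerate}
When they hold, the filter in (ii) and (iii) can be taken of the form $\chi(d/dt)\eta=q(z)$, where $\chi$ is a real polynomial whose roots are integer combinations of the eigenvalues of $A_\ell$.
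\end{theorem}

Condition (i) is a weak form of linearizability of $f_\sem$. It is automatic in the following cases.

\begin{corollary}\label{cor:spec}
If every eigenvalue of $A_\ell$ is zero or has negative real part, then the conditions of Theorem~\ref{th:main} hold. In particular, the flow of a polynomial vector field $f$ is polynomial in $(t,x)$ if and only if $f$ is a retract of a system
\begin{equation}\label{eq:nil}
\dot z=A_\ell z+D_\ell,\qquad \eta^{(K)}=q(z),
\end{equation}
with $A_\ell$ nilpotent and $q$ polynomial. One can take $q$ with $m_v^*$ entries.
\end{corollary}

System~\eqref{eq:nil} is triangular in suitable linear coordinates. Hence every locally nilpotent derivation of $\R[x]$, or equivalently every algebraic action of the additive group on $\R^n$, is a retract of a triangular one.

\section{Proof of the main results}

Throughout, $\Gamma\subset\C$ is the additive group generated by the eigenvalues of $A_\ell$. It is closed under conjugation.

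\subsection{Proof of Theorem~\ref{th:channels}}

\begin{proof}
Suppose that $q$ drives a corrector. At $t=0$, equation~\eqref{eq:exact} gives $\rho(z,0)=z_1$, and its time derivative gives
$$
\Pi F(z)+\frac{\partial\rho}{\partial w}(z,0)B_c\,q(z)=f(z_1).
$$
By~\eqref{eq:residual}, $G\varepsilon=Qq$ for a polynomial matrix $Q(z)$. Differentiate this identity with respect to $z_2$ at a point $\iota(x)$, where $q$ vanishes. We obtain $G=Q\,\partial q/\partial z_2$, so $q$ has at least $\rank G$ channels.

Conversely, suppose that $G\varepsilon=Qq$. Write $\phi_\sigma(x):=e^{\sigma f}x=\Pi e^{\sigma F}\iota(x)$, and let $z(t)$ be any trajectory of $F$. From $f\circ\phi_\sigma=d\phi_\sigma\cdot f$ and~\eqref{eq:residual}, we get
$$
\frac{d}{d\sigma}\phi_\sigma(z_1(t-\sigma))=-d\phi_\sigma(z_1(t-\sigma))\,G\varepsilon(z(t-\sigma)).
$$
Integration over $[0,t]$ gives the Alekseev--Gr\"obner formula~\cite[Section I.14]{hnw}. Since $z(t-\sigma)=e^{-\sigma F}z(t)$, we can write it as
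\begin{equation}\label{eq:ag}
e^{tf}z_1(0)=z_1(t)-\int_0^t\Phi(\sigma,z(t))\,q(z(t-\sigma))\,d\sigma,
\end{equation}
where
$$
\Phi(\sigma,z):=d\phi_\sigma(\Pi e^{-\sigma F}z)\,Q(e^{-\sigma F}z).
$$

The kernel $\Phi$ is a polynomial in $z$ whose coefficients are linear combinations of functions $\sigma^je^{\lambda\sigma}$ with $\lambda\in\Gamma$. Hence $\chi(\partial/\partial\sigma)\Phi=0$ for a monic real polynomial $\chi$, of some degree $K\geq1$, with roots in $\Gamma$. Let $\gamma$ be the impulse response of $1/\chi$. The functions $\gamma,\ldots,\gamma^{(K-1)}$ form a basis of the kernel of $\chi(d/d\sigma)$, so $\Phi=\sum_{j<K}C_j(z)\gamma^{(j)}(\sigma)$ with polynomial matrices $C_j$. The solution of $\chi(d/dt)\eta=q(z(t))$ that starts at rest satisfies
$$
\eta^{(j)}(t)=\int_0^t\gamma^{(j)}(\sigma)\,q(z(t-\sigma))\,d\sigma,\qquad 0\leq j<K .
$$
By~\eqref{eq:ag}, this filter and the read-out
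\begin{equation}\label{eq:rho0}
\rho^0:=z_1-\sum_{j<K}C_j(z)\,\eta^{(j)}
\end{equation}
form a corrector.

Finally, factor $G=G'G''$ with $G''$ having $\rank G$ rows. Then $q=G''\varepsilon$ drives a corrector with $\rank G$ channels. We saw above that the least value of $\rank G$ is $m_v^*$.
\end{proof}

The read-out~\eqref{eq:rho0} and its time derivative are affine in the state of the filter, while $f(\rho^0)$ in general is not. A different construction is therefore needed for equivariance.

\subsection{Proof of Theorem~\ref{th:main}}

If a polynomial map $\varphi$ maps one super-linearizable field $f$ to another one $g$, then composition with $\varphi$ preserves generalized eigenspaces. Hence $\varphi$ maps $f_\sem$ to $g_\sem$ and $f_\nil$ to $g_\nil$. We use this fact without further mention.

Condition (i) enters only through the first lemma. It rests on the standard observation that adjoining a time variable trivializes an action of the additive group; see, e.g.,~\cite{kz}.

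\begin{lemma}\label{lem:clock}
If (i) holds, there is a polynomial map $R:\R\times\R^{n+m}\to\R^n$ with
\begin{equation}\label{eq:clock}
R(t,\iota(x))=x\qquad\mbox{and}\qquad \frac{\partial R}{\partial t}+\frac{\partial R}{\partial z}F=f(R).
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi$ and $\rho$ exhibit $f_\sem$ as a retract of the linear field $\Lambda y$, so that $S\psi=\Lambda\psi$. The surjection $\iota^*:\R[z]\to\R[x]$ commutes with the semisimple operators $S$ on the two rings. It therefore has a linear right inverse that commutes with $S$. Applying it to the entries of $\psi$ gives a polynomial map $\tilde\psi$ with $S\tilde\psi=\Lambda\tilde\psi$ and $\tilde\psi\circ\iota=\psi$. Thus $\rho_\sem:=\rho\circ\tilde\psi$ maps $F_\sem$ to $f_\sem$, and $\rho_\sem\circ\iota=\mathrm{id}$. Set
$$
R(t,z):=e^{tf_\nil}\rho_\sem(e^{-tF_\nil}z).
$$
This map is polynomial. The first identity holds because $\iota$ maps $f_\nil$ to $F_\nil$. Since semisimple and nilpotent parts commute, $R(t+\sigma,e^{\sigma F}z)=e^{\sigma f}R(t,z)$. Differentiating at $\sigma=0$ gives the second identity.
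\end{proof}

We now fix an error signal $q$ with $r$ channels that drives a corrector, and we gather all filters with poles in $\Gamma$ in one ring. Let $\cW$ be the space of real, strictly proper rational functions $\kappa(s)$ with poles in $\Gamma$. For each $\kappa$ in a basis of $\cW$, adjoin to $\R[z]$ a vector $\eta_\kappa$ of $r$ new variables, and call the resulting polynomial ring $\cA$. Define $\eta_\kappa$ for all $\kappa\in\cW_\C$ by linearity. It stands for the output of the filter with transfer function $\kappa$ and input $q$. Accordingly, we extend $L_F$ to a derivation $L$ of $\cA$ by
$$
L\eta_\kappa:=\eta_{s\kappa-c}+c\,q,\qquad c:=\lim_{s\to\infty}s\kappa(s).
$$
In particular,
\begin{equation}\label{eq:prim}
(L-\mu)\,\eta_{\kappa/(s-\mu)}=\eta_\kappa\qquad\mbox{for }\kappa\in\cW_\C,\ \mu\in\Gamma .
\end{equation}
From now on, {\em invariant} means invariant under $L$.

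Let $\chi$ be monic and real with roots in $\Gamma$. The entries of $z$ and of $\eta_{s^j/\chi}$, $0\leq j<\deg\chi$, generate an invariant subring $\cA_\chi$. On it, $L$ is the Lie derivative along the system
\begin{equation}\label{eq:chi}
\dot z=F(z),\qquad \chi(d/dt)\eta=q(z),
\end{equation}
with $\eta^{(j)}=\eta_{s^j/\chi}$. Every finite subset of $\cA$ lies in some $\cA_\chi$, and $\cA$ is a polynomial ring over each $\cA_\chi$. Since $\chi(L)\eta_{s^j/\chi}=L^jq$, the derivation $L$ is locally finite, and its eigenvalues lie in $\Gamma$.

Let $\fn$ be the ideal generated by the new variables, and set
$$
\cJ:=\{g\in\cA\mid L^kg\in\fn\mbox{ for all }k\geq0\}.
$$
This is an invariant ideal. Its elements are the polynomials that vanish along all trajectories on which the filter starts at rest. Define the {\em defect} of $\xi\in\cA^n$ as
$$
\Delta(\xi):=L\xi-f(\xi).
$$
The read-out~\eqref{eq:rho0} has $\Delta(\rho^0)\in\cJ$. We call $\xi$ a {\em candidate} if $\xi\equiv\rho^0$ modulo $\cJ$. A candidate with zero defect has its entries in some $\cA_\chi$, and is the read-out of an equivariant corrector with filter~\eqref{eq:chi}. Our goal is to find such a candidate.

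We say that an operator $T$ on a real vector space $W$ is {\em divisible} if $T-\lambda$ maps $W_\C$ onto itself for every $\lambda\in\C$. An invariant ideal is divisible if the restriction of $L$ to it is.

\begin{lemma}\label{lem:div}
The following hold.
\begin{enumerate}
\item If $T$ is divisible on $W$ and $T'$ is locally finite on $W'$, then $T\otimes1+1\otimes T'$ is divisible on $W\otimes_\R W'$.
\item The ideal $\cJ$ is divisible, and so is $\fb\cJ$ for every invariant ideal $\fb$ of $\cA$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts are integration by parts. For the first, it suffices to show that $u\otimes v$ is in the image of $T\otimes1+1\otimes T'-\lambda$ when $(T'-\mu)^kv=0$. Choose $u'$ with $(T+\mu-\lambda)u'=u$. The image of $u'\otimes v$ is $u\otimes v+u'\otimes(T'-\mu)v$, and we conclude by induction on $k$.

For the second, let $g\in\cJ_\C$. If $\lambda\notin\Gamma$, then $L-\lambda$ is invertible on the finite-dimensional invariant subspace generated by $g$, and we are done. Let $\lambda\in\Gamma$. As an element of $\fn_\C$, $g$ is a sum of products $b\theta$, where $\theta$ is an entry of some $\eta_\kappa$ and $(L-\mu)^kb=0$ for some $k$ and some $\mu\in\Gamma$. By~\eqref{eq:prim}, there is a $\theta'$ of the same kind as $\theta$ with $(L-\lambda+\mu)\theta'=\theta$. Then
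$$
(L-\lambda)(b\theta')=b\theta+\theta'(L-\mu)b .
$$
Induction on $k$ gives $g=(L-\lambda)h$ with $h\in\fn_\C$. From $L^{j+1}h=\lambda L^jh+L^jg$ we see that all $L^jh$ lie in $\fn_\C$, so $h\in\cJ_\C$. Thus $\cJ$ is divisible.

Finally, multiplication maps $\cJ\otimes\fb$ onto $\fb\cJ$ and intertwines $L\otimes1+1\otimes L$ with $L$. The first part shows that $\fb\cJ$ is divisible.
\end{proof}

The next lemma is one step of Newton's method.

\begin{lemma}\label{lem:newton}
Let $\fc$ be a divisible invariant ideal and let $\Delta(\xi)\in\fc$. Then there is $\xi'\equiv\xi$ modulo $\fc$ with $\Delta(\xi')\in\fc^2$.
\end{lemma}

\begin{proof}
For a vector $h$ with entries in $\fc$, we have
$$
\Delta(\xi+h)\equiv\Delta(\xi)+Lh-df(\xi)h\pmod{\fc^2}.
$$
It thus suffices to show that $L-df(\xi)$ maps the space of $n$-vectors over $\fc/\fc^2$ onto itself.

Let $\mathcal V$ be the space of polynomial vector fields on $\R^n$, and let $\ad_fv:=L_fv-df\cdot v$. Differentiating $d\iota\cdot f=F\circ\iota$ along $v$ gives
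$$
d\iota\cdot\ad_fv=(L_f-A_\ell)(d\iota\cdot v).
$$
The map $v\mapsto d\iota\cdot v$ is injective, and $L_f-A_\ell$ is locally finite on $\R[x]^{n+m}$. Hence $\ad_f$ is locally finite. By Lemma~\ref{lem:div}, $L\otimes1+1\otimes\ad_f$ maps $\fc\otimes\mathcal V$ onto itself.

The map $c\otimes v\mapsto c\,v(\xi)$ sends $\fc\otimes\mathcal V$ onto the $n$-vectors over $\fc/\fc^2$, as one sees by taking $v$ constant. Since $L\xi\equiv f(\xi)$ modulo $\fc$, we have
$$
(L-df(\xi))\big(c\,v(\xi)\big)\equiv(Lc)\,v(\xi)+c\,(\ad_fv)(\xi)\pmod{\fc^2}.
$$
The map therefore intertwines the two operators, and $L-df(\xi)$ is onto.
\end{proof}

Call an invariant ideal $\fb\subseteq\cJ$ {\em attainable} if some candidate has its defect in $\fb\cJ$. In that case
\begin{equation}\label{eq:order}
\mbox{for every $k\geq1$, some candidate has its defect in $\fb^k\cJ$.}
\end{equation}
This follows by induction from Lemmas~\ref{lem:div} and~\ref{lem:newton}, because $(\fb^k\cJ)^2\subseteq\fb^{k+1}\cJ$.

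We must show that the zero ideal is attainable, and we do so by removing generators one at a time. The quotient $\alpha/a$ below is a variant of the local slices used for locally nilpotent derivations~\cite{freudenburg}. Clearing poles with a high power of $a$ is a familiar device in patching arguments~\cite{quillen}.

\begin{lemma}\label{lem:descent}
Assume (i). Let $\fb\subseteq\cJ$ be a finitely generated invariant ideal, and let $a\in\cJ_\C$ and $\lambda\in\C$ satisfy $La\equiv\lambda a$ modulo $\fb_\C$. Suppose that either
\begin{enumerate}
\item[(a)] $a$ and $\lambda$ are real, or
\item[(b)] $a\bar a\in\fb$.
\end{enumerate}
If the invariant ideal $\fa:=\fb+(\operatorname{Re}a,\operatorname{Im}a)$ is attainable, then so is $\fb$.
\end{lemma}

\begin{proof}
{\em Step 1: the accuracy needed.} Let $\fs$ be the ideal of all $g\in\cA$ such that $\fa^cg\subseteq\fb$ for some $c$. We claim that there is $k_0\geq1$ with
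\begin{equation}\label{eq:ar}
\fs\cap\fa^{k_0}\subseteq\fa\fb .
\end{equation}
The generators of $\fa$ and $\fb$ lie in some $\cA_\chi$, and $\cA$ is a polynomial ring over $\cA_\chi$. An element of $\cA$ lies in one of the ideals in~\eqref{eq:ar} exactly when its coefficients lie in the corresponding ideal of $\cA_\chi$. It thus suffices to prove the claim in $\cA_\chi$, which is Noetherian. There, $\fa^c\fs\subseteq\fb$ for a single $c$. The Artin--Rees lemma~\cite[Ch.~10]{am} gives $k_0$ with $\fs\cap\fa^{k_0}\subseteq\fa^{c+1}\fs$, and~\eqref{eq:ar} follows.

Let $R$ be as in Lemma~\ref{lem:clock}, let $N$ be its degree in $t$, and set $k:=k_0+N$. By~\eqref{eq:order}, there is a candidate $\xi$ with $\Delta(\xi)\in\fa^k\cJ$.

{\em Step 2: an exact solution of the affine system.} We have
$$
L\big(\iota(\xi)\big)-F(\iota(\xi))=d\iota(\xi)\,\Delta(\xi)\in\fa^k\cJ .
$$
By Lemma~\ref{lem:div}, $L-A_\ell$ maps $\fa^k\cJ\otimes\R^{n+m}$ onto itself. Hence there is $\zeta\equiv\iota(\xi)$ modulo $\fa^k\cJ$ with $L\zeta=F(\zeta)$. Since $R(t,\iota(\xi))=\xi$, we can write
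\begin{equation}\label{eq:expand}
R(t,\zeta)=\xi+\sum_{j=0}^Nt^jg_j,\qquad g_j\in\fa^k .
\end{equation}

{\em Step 3: the new candidate.} As $\cJ$ is divisible, there is $\alpha\in\cJ_\C$ with $L\alpha=\lambda\alpha+a$. In case (a), take $\alpha$ real and write $g_j\equiv a^kh_j$ modulo $\fb$, with $h_j$ real. In case (b), we have $\fa_\C^k\subseteq\fb_\C+(a^k,\bar a^k)$. Since $g_j$ is real, averaging with the conjugate lets us write $g_j\equiv a^kh_j+\bar a^k\bar h_j$ modulo $\fb_\C$. Set
$$
\theta:=\sum_{j=0}^Na^{k-j}\alpha^jh_j,\qquad
\xi':=\begin{cases}\xi+\theta&\mbox{in case (a),}\\ \xi+\theta+\bar\theta&\mbox{in case (b).}\end{cases}
$$
Then $\xi'$ is real and $\xi'\equiv\xi$ modulo $\fa^{k_0}$. This ideal is invariant and contained in $\cJ$. Hence $\xi'$ is a candidate and $\Delta(\xi')\in\fa^{k_0}$.

{\em Step 4: its defect.} The derivation $L$ passes to the ring $(\cA_\C/\fb_\C)[1/a]$, which may be the zero ring. In it, $\tau:=\alpha/a$ satisfies $L\tau=1$. In case (b), we also have $\bar a=0$ and hence $\bar\theta=0$ in this ring. In both cases, \eqref{eq:expand} shows that $\xi'=R(\tau,\zeta)$ there. By~\eqref{eq:clock},
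$$
L\xi'=\frac{\partial R}{\partial t}(\tau,\zeta)+\frac{\partial R}{\partial z}(\tau,\zeta)F(\zeta)=f(\xi')\qquad\mbox{in }(\cA_\C/\fb_\C)[1/a].
$$
Thus $a^c\Delta(\xi')\in\fb_\C$ for some $c$. By conjugation, $\bar a^c\Delta(\xi')\in\fb_\C$ as well, so $\Delta(\xi')\in\fs$. Now~\eqref{eq:ar} gives $\Delta(\xi')\in\fa\fb\subseteq\fb\cJ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
{\em (i) implies (ii).} By Lemma~\ref{lem:newton} with $\fc=\cJ$ and $\xi=\rho^0$, some candidate has its defect in $\cJ^2$. The entries of this defect are finite sums of products of two elements of $\cJ$. The first factors lie in a finite-dimensional invariant subspace $W\subset\cJ$, so the ideal $W\cA$ is attainable.

Choose invariant subspaces $0=W_0\subset W_1\subset\cdots\subset W_l=W$ such that each $W_j/W_{j-1}$ has dimension one, or has dimension two and no real eigenvalue. Set $\fb_j:=W_j\cA$, and suppose that $\fb_j$ is attainable. If $W_j/W_{j-1}$ has dimension one, case (a) of Lemma~\ref{lem:descent} shows that $\fb_{j-1}$ is attainable. Otherwise, take $a\in(W_j)_\C$ whose class in the quotient is an eigenvector, with eigenvalue $\lambda$. Then $\fb_j=\fb_{j-1}+(\operatorname{Re}a,\operatorname{Im}a)$ and
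$$
L(a\bar a)\equiv(\lambda+\bar\lambda)\,a\bar a\pmod{\fb_{j-1}}.
$$
The ideal $\fb_{j-1}+(a\bar a)$ is thus invariant, and it is attainable by case (b). Case (a), applied to $a\bar a$, then shows that $\fb_{j-1}$ is attainable.

By descending induction, $\fb_0=0$ is attainable. This gives an equivariant corrector with a filter of the form~\eqref{eq:chi}, which also proves the last sentence of the theorem.

{\em (ii) implies (iii).} This follows from Theorem~\ref{th:channels}.

{\em (iii) implies (iv).} Since $q\circ\iota=0$, the map $\psi(x):=(\iota(x),0)$ maps $f$ to the cascade~\eqref{eq:corr}. The read-out $\rho$ maps this cascade to $f$, and $\rho\circ\psi=\mathrm{id}$ by~\eqref{eq:exact}.

{\em (iv) implies (i).} Let $f$ be a retract of a cascade $g$, which is super-linearizable by~\cite{sufficient}. Then $f_\sem$ is a retract of $g_\sem$, so it suffices to linearize $g_\sem$. Let $U_k:=\R[y_1,\ldots,y_{k-1}]$, and let $U_k'$ be the sum of $U_k$ and the span of the entries of $y_k$. Both spaces are preserved by $L_g$, and hence by its semisimple part $S$. So $U_k$ has a complement in $U_k'$ that is preserved by $S$. This complement is spanned by the entries of a vector $y_k+h_k(y_1,\ldots,y_{k-1})$. Together, these vectors form polynomial coordinates in which $g_\sem$ is linear.
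\end{proof}

\subsection{Proof of Corollary~\ref{cor:spec}}

We verify (i) with the standard argument for torus actions with an attracting fixed set~\cite{bb,bh}, which we include in the form needed here.

\begin{proof}
Let $\cP:=\R[z]$ and $\cB:=\R[x]$. Decompose them into the kernel and the image of $S$, as $\cP=\cP_0\oplus\cP_-$ and $\cB=\cB_0\oplus\cB_-$. The eigenvalues of $S$ on both rings are sums of eigenvalues of $A_\ell$. Hence the nonzero ones have real part at most $-c$, for some $c>0$. It follows that $\cP_-$ and $\cB_-$ are ideals, and that the projections onto $\cP_0$ and $\cB_0$ are ring homomorphisms.

Sending $b\in\cB_0$ to the projection of $b\circ\Pi$ on $\cP_0$ defines a homomorphism $\cB_0\to\cP_0$ whose composition with $\iota^*$ is the identity. We use it to regard $\cP$ as a $\cB_0$-algebra. The ring $\cB_0\cong\cB/\cB_-$ is an algebra retract of a polynomial ring, so it is a smooth domain. Therefore $\cN:=\cB_-/\cB_-^2$ is a projective $\cB_0$-module of rank $n-\dim\cB_0$.

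The surjection $\cP_-\to\cN$ induced by $\iota^*$ thus has a $\cB_0$-linear section. On each eigenspace of $S$ in $\cN_\C$, follow this section by the projection onto the corresponding eigenspace of $\cP_\C$. The result is a real $\cB_0$-linear section that commutes with $S$. It extends to a homomorphism $\beta:\operatorname{Sym}_{\cB_0}\cN\to\cP$ commuting with $S$.

The composite $\iota^*\beta$ maps onto $\cB/\cB_-^k$ for every $k$. A given eigenvalue does not occur in $\cB_-^k$ once $k$ is large, so $\iota^*\beta$ maps onto $\cB$. Its source and target are finitely generated domains of dimension $n$, so it is an isomorphism. The homomorphism $\beta(\iota^*\beta)^{-1}$ is then a right inverse of $\iota^*$ that commutes with $S$. In other words, $f_\sem$ is a retract of $F_\sem$. The field $F_\sem$ is linear after a translation, because $S$ is semisimple on the affine functions. This proves (i).

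The flow of $f$ is polynomial in $(t,x)$ exactly when $L_f$ is locally nilpotent. In that case the super-linearization constructed at the beginning of Section~2 has $A_\ell$ nilpotent and $\rank G=m_v^*$. Then $\Gamma=\{0\}$, so the filter given by Theorem~\ref{th:main} is $\eta^{(K)}=q(z)$, and $f$ is a retract of~\eqref{eq:nil}. Conversely, the Lie derivative along~\eqref{eq:nil} is locally nilpotent. If $f$ is a retract of~\eqref{eq:nil}, then composition with $\rho$ is injective and intertwines the Lie derivatives, so $L_f$ is locally nilpotent too.
\end{proof}

\section{Summary and outlook}

We have given the distinction between visible and hidden observables an operational meaning for polynomial super-linearizations. Arbitrary initial errors in the observables can be removed by a linear filter that starts at rest and monitors only the visible ones, and the rank of the $G$-matrix is the exact number of signals it needs. The read-out can be made equivariant if and only if the semisimple part of $f$ is a retract of a linear field. The same condition characterizes, among super-linearizable polynomial systems, the retracts of cascades, and two layers always suffice for these.

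Three questions remain. First, we do not know whether condition (i) of Theorem~\ref{th:main} holds for every super-linearizable polynomial system. Second, our proof gives no useful bound on the order of the filter or the degree of the read-out, and the filter need not be stable. Third, a retraction is weaker than a product decomposition. It would be interesting to know whether every vector field with a flow polynomial in $(t,x)$ becomes a cascade after adjoining a decoupled linear system and making a polynomial change of variables.

\end{document}
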